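\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{An optimal two-speed regularized extragradient method for weakly sharp
bilevel variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a monotone variational inequality posed over the solution set of a second
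one, this set being weakly sharp of order $M$. The main theorem of Marques Alves, Chen
and Fukuda (2025) bounds the absolute optimality gap after $k$ iterations by
$O(k^{-1/(M+1)})$, and later work reaches every exponent below $1/M$. We show that the
optimal exponent is $1$ for $M\le(3+\sqrt5)/2$ and $(M-1)/(M(M-2))$ for larger $M$.
It is attained by a regularized extragradient method that evaluates the lower-level
operator at a mixture of a slow and a fast sequence. For $M>2$, the same output has
feasibility gap $O(k^{-(M-1)/(M-2)})$ and lies within $O(k^{-1/(M-2)})$ of the
lower-level solution set. We prove matching dimension-free lower bounds for all three
rates, valid for arbitrary randomized methods.

\medskip\noindent
2020 Mathematics Subject Classification: 90C33, 65K15, 68Q25, 90C60.
\end{abstract}

\section{Introduction}

Let $X\subset\R^n$ be compact and convex, and let $F$ and $H$ be monotone and Lipschitz
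continuous on $X$. This paper is concerned with the bilevel problem $\mathrm{VIP}(H,Q)$,
\begin{equation}\label{eq:prob}
\text{find } x\in Q \text{ with } \inner{H(x)}{z-x}\ge0 \text{ for all } z\in Q,
\end{equation}
whose feasible set consists of the solutions of $\mathrm{VIP}(F,X)$:
\[
Q:=\{x\in X\mid \inner{F(x)}{y-x}\ge0\text{ for all }y\in X\}.
\]
Optimality and feasibility of a point $y$ are measured by the dual gap functions
\[
\Gap(y,H,Q):=\sup_{x\in Q}\inner{H(x)}{y-x},\qquad
\Gap(y,F,X):=\sup_{x\in X}\inner{F(x)}{y-x}.
\]

As projections onto $Q$ are not available, Samadi and Yousefian \cite{SY} apply the
extragradient (EG) method \cite{Kor} over $X$ to $F+\eta_kH$, where
$\eta_k=\eta_0(k+1)^{-b}$ and $0<b<1$. Marques Alves, Chen and Fukuda \cite{ACF} add
inertia to this scheme. Parts (a) and (b) of their main theorem
\cite[Theorem 3.8]{ACF} state that an ergodic mean $\overline y_k$ satisfies
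\begin{equation}\label{eq:old}
\Gap(\overline y_k,H,Q)\le O(k^{-(1-b)}),\qquad \Gap(\overline y_k,F,X)=O(k^{-b}).
\end{equation}
The first gap can be negative outside $Q$, so it must also be bounded from below. For
this purpose, part (c) assumes that $Q$ is \emph{$\sigma$-weakly sharp of order
$M\ge1$}, that is, $\sigma>0$ and
\begin{equation}\label{eq:ws}
\inner{F(x)}{y-x}\ge\sigma\dist(y,Q)^M\qquad\text{for all }x\in Q,\ y\in X.
\end{equation}
It then gives $\Gap(\overline y_k,H,Q)\ge-O(k^{-b/M})$. With the best choice of $b$, the
absolute gap is $O(k^{-1/(M+1)})$.

Here we determine the best possible rates under the same hypotheses on the problem. Set
\begin{equation}\label{eq:kappa}
M_*:=\frac{3+\sqrt5}{2},\qquad
\kappa:=\begin{cases}1,&1\le M\le M_*,\\[1mm]
\dfrac{M-1}{M(M-2)},&M\ge M_*.\end{cases}
\end{equation}

\medskip\noindent{\bf Main contributions.}
\begin{enumerate}[label=(\roman*)]
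\item We propose a two-speed iteratively regularized EG method
(Algorithm \ref{alg:main}). It uses only operator values and projections onto $X$, and
it does not need $\sigma$.
\item For $M>2$, Theorem \ref{the:main} shows that $O(k)$ such operations produce a
point $\widehat y_k\in X$ with
\begin{gather*}
|\Gap(\widehat y_k,H,Q)|=O(k^{-\kappa}),\\
\Gap(\widehat y_k,F,X)=O\big(k^{-\frac{M-1}{M-2}}\big),\qquad
\dist(\widehat y_k,Q)=O\big(k^{-\frac1{M-2}}\big).
\end{gather*}
\item Theorem \ref{the:lower} shows that no method, deterministic or randomized, can
improve any of these three rates uniformly in the dimension.
\end{enumerate}
The first rate and its optimality also hold for $1\le M\le2$. The table lists the
exponent $p$ for which $O(\varepsilon^{-p})$ operator evaluations guarantee that both
gaps are at most $\varepsilon$ in absolute value.
\begin{center}
\begin{tabular}{lcccc}
\toprule
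 & $M>1$ & $M=2$ & $M=3$ & $M=4$\\
\midrule
\cite{ACF,SY} & $M+1$ & $3$ & $4$ & $5$\\
\cite{BCCH} & any $p>M$ & $>2$ & $>3$ & $>4$\\
This paper (optimal) & $\max\{1,\,M-1-\frac1{M-1}\}$ & $1$ & $3/2$ & $8/3$\\
\bottomrule
\end{tabular}
\end{center}
We claim no improvement of \eqref{eq:old} for problems that violate \eqref{eq:ws}.

\medskip\noindent{\bf Related works.}
For $M=1$, the two-sided rate $O(1/k)$ was obtained in \cite{SY}, using a constant
regularization parameter below a problem-dependent threshold. Dvurechensky, Marschner,
Shtern and Staudigl \cite{DMSS} extend \eqref{eq:old} and the accompanying lower estimate
to composite problems in Hilbert spaces; a double-loop scheme is analyzed in \cite{CMS}.
The closest result we know of is due to Bo\c t, Chenchene, Csetnek and Hulett
\cite[Sections 1.2--1.3]{BCCH}. Under \eqref{eq:ws} with $M>1$, it gives an absolute
optimality gap $O(k^{-(1-b)})$ and a feasibility gap $O(k^{-b})$ for each
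$b\in(1-1/M,1)$. Their geometric hypothesis is weaker than \eqref{eq:ws}, and they allow
set-valued operators, whereas our faster rates use \eqref{eq:ws} in an essential way.
Without a growth condition, two-sided guarantees are out of reach for zero-respecting
methods, even in convex bilevel optimization \cite{ZCXZ}. Borrowed proof techniques are
credited where they are used.

\medskip\noindent{\bf General notation and basic definitions.}
Norms are Euclidean, and $P_C$ is the projection onto a closed convex set $C$. The set
$Q$ is nonempty, compact and convex, as is well known. We write $d(y):=\dist(y,Q)$ and
$B_H:=\sup_{x\in Q}\norm{H(x)}$. For all $y,y'\in\R^n$,
\begin{equation}\label{eq:basic}
-B_H\,d(y)\le\Gap(y,H,Q)\le\Gap(y',H,Q)+B_H\norm{y-y'}.
\end{equation}
The first inequality follows by testing the supremum with $x=P_Q(y)$, and the second from
the Cauchy--Schwarz inequality.

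\medskip\noindent{\bf Organization of the paper.}
Section \ref{sec:alg} presents the method and its one-step estimate.
Section \ref{sec:upper} derives the rates, and Section \ref{sec:lower} proves that they
are optimal. Section \ref{sec:conc} concludes. Two proofs are placed in the appendices.

\section{The main algorithm and some preliminary results}\label{sec:alg}

The following conditions are in force in this section and the next.

\begin{assumption}\label{ass:prob}
\begin{enumerate}[label=\emph{(\alph*)}]
\item $X\subset\R^n$ is nonempty, compact and convex, with diameter at most $D>0$.
\item $F,H\colon X\to\R^n$ are monotone, with Lipschitz constants $L_F,L_H>0$.
\item Condition \eqref{eq:ws} holds with $M>2$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:order}
Requiring $M>2$ excludes no weakly sharp problem. Since $d\le D$ on $X$, sharpness of
order $M$ implies sharpness of every order $M'\ge M$, with constant $\sigma D^{M-M'}$.
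For $1\le M\le2$, the results below can thus be applied with any $M'\in(2,M_*]$, for which
$\kappa=1$.
\end{remark}

\begin{algorithm}[H]
\caption{A two-speed iteratively regularized EG method for \eqref{eq:prob}}
\label{alg:main}
\KwIn{$p_0=x_0\in X$, a stepsize $\lambda>0$, positive sequences $(\tau_k)$, $(\eta_k)$}
\For{$k=0,1,\dots$}{
Set $z_k=(p_k+\tau_kx_k)/(1+\tau_k)$ and
\[
q_k=P_X\big(p_k-\lambda F(z_k)\big),\qquad
y_k=P_X\Big(x_k-\frac{\lambda}{\tau_k}\big(F(z_k)+\eta_kH(x_k)\big)\Big)
\]
Set $z'_k=(q_k+\tau_ky_k)/(1+\tau_k)$ and
\[
p_{k+1}=P_X\big(p_k-\lambda F(z'_k)\big),\qquad
x_{k+1}=P_X\Big(x_k-\frac{\lambda}{\tau_k}\big(F(z'_k)+\eta_kH(y_k)\big)\Big)
\]
}
\end{algorithm}

\begin{assumption}\label{ass:par}
The parameters are $\tau_k=(k+1)^{-a}$ and $\eta_k=\eta_0(k+1)^{-b}$, where $\eta_0>0$ and
\[
0\le a\le\frac1{M-2},\qquad a\le b\le\frac{(1+a)(M-1)}{M},\qquad
0<\lambda\le\frac1{2(2L_F+\eta_0L_H)}.
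\]
\end{assumption}

Some comments on the method are in order.
\begin{enumerate}[label=(\roman*)]
\item The fast iterates $x_k,y_k$ take regularized steps with stepsize $\lambda/\tau_k$,
which is unbounded if $a>0$. This is stable because they enter the argument of $F$ with
weight less than $\tau_k$. The remaining weight is carried by the slow iterates $p_k,q_k$,
which need only stay close to $Q$.
\item The small weight does not hide the infeasibility of $y_k$. The left-hand side of
\eqref{eq:ws} is affine in $y$, so it registers $y_k$ at the level $\tau_kd(y_k)^M$.
A growth condition applied only at $z_k'$ would suggest the much smaller level
$(\tau_kd(y_k))^M$. This difference is the source of the faster rate.
\item Evaluating an operator at a combination of a short-step and a long-step sequence is
familiar from accelerated gradient methods \cite{Nes}. Here the gain comes from
\eqref{eq:ws}, and $F$ need not be a gradient.
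\end{enumerate}

\subsection{Preliminary results}

We start from the classical EG estimate; see \cite{Kor} and
\cite[Proposition 2.2]{ACF}. Its proof is recalled in Appendix \ref{app:eg}.

\begin{lemma}\label{lem:eg}
Let $G$ be $L$-Lipschitz on a closed convex set $C$, and let $0<\lambda\le1/(2L)$. Given
$v\in C$, put $v'=P_C(v-\lambda G(v))$ and $v^+=P_C(v-\lambda G(v'))$. Then, for all
$x\in C$,
\[
\norm{v^+-x}^2\le\norm{v-x}^2-\tfrac34\norm{v-v'}^2-2\lambda\inner{G(v')}{v'-x}.
\]
\end{lemma}

Let $c:=\min\{\frac3{16}D^{2-M},\,2^{1-M}\lambda\sigma\}$. For $p,q\in X$, one of
$\norm{p-q}$ and $d(q)$ is at least $d(p)/2$. Since $d(p)\le D$, it follows that
\begin{equation}\label{eq:c}
\tfrac34\norm{p-q}^2+2\lambda\sigma d(q)^M\ge c\,d(p)^M.
\end{equation}

\begin{proposition}\label{pro:step}
Under Assumption \ref{ass:par}, for all $x\in Q$ and $k\ge0$,
\begin{align}\label{eq:step}
2\lambda\tau_k\Big(\sigma d(y_k)^M+\eta_k\inner{H(x)}{y_k-x}\Big)
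&\le d(p_k)^2-d(p_{k+1})^2-c\,d(p_k)^M\notag\\
&\quad+\tau_k^2\big(\norm{x_k-x}^2-\norm{x_{k+1}-x}^2\big).
\end{align}
\end{proposition}
\begin{proof}
Write $\tau=\tau_k$ and $\eta=\eta_k$. On $C:=X\times\tau X$, define
\[
G(p,v):=\big(F(z),\,F(z)+\eta H(v/\tau)\big),\qquad z=\frac{p+v}{1+\tau}\in X.
\]
This map has Lipschitz constant at most $2L_F+(\eta/\tau)L_H\le2L_F+\eta_0L_H$, because
$b\ge a$. Iteration $k$ is the EG step for $G$ that starts at $(p_k,\tau x_k)$, has
intermediate point $(q_k,\tau y_k)$ and ends at $(p_{k+1},\tau x_{k+1})$.

Let $p^*:=P_Q(p_k)$ and $z^*:=(p^*+\tau x)/(1+\tau)\in Q$. We apply Lemma \ref{lem:eg}
with the test point $(p^*,\tau x)$ and use $d(p_{k+1})\le\norm{p_{k+1}-p^*}$. This gives
\begin{align*}
d(p_{k+1})^2+\tau^2\norm{x_{k+1}-x}^2
&\le d(p_k)^2+\tau^2\norm{x_k-x}^2-\tfrac34\norm{p_k-q_k}^2\\
&\quad-2\lambda(1+\tau)\inner{F(z_k')}{z_k'-z^*}
-2\lambda\tau\eta\inner{H(y_k)}{y_k-x}.
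\end{align*}
By monotonicity of $F$ and two applications of \eqref{eq:ws} at $z^*$,
\begin{align*}
(1+\tau)\inner{F(z_k')}{z_k'-z^*}
&\ge\inner{F(z^*)}{q_k-z^*}+\tau\inner{F(z^*)}{y_k-z^*}\\
&\ge\sigma d(q_k)^M+\tau\sigma d(y_k)^M.
\end{align*}
Monotonicity of $H$ and \eqref{eq:c} now yield \eqref{eq:step}.
\end{proof}

\section{Iteration-complexity analysis of Algorithm \ref{alg:main}}\label{sec:upper}

Throughout this section Assumption \ref{ass:par} holds. We first estimate optimality and
feasibility of an ergodic mean for all admissible $(a,b)$, and then specialize the
parameters. Put $\alpha:=1+a-b$, so that $(1+a)/M\le\alpha\le1$. For $k\ge1$, let
\[
\overline y_k:=\frac1{\Lambda_k}\sum_{j=0}^{k-1}(j+1)^\alpha y_j,\qquad
\Lambda_k:=\sum_{j=0}^{k-1}(j+1)^\alpha.
\]
Comparison with an integral gives
\begin{equation}\label{eq:Lam}
\tfrac12k^{1+\alpha}\le\Lambda_k\le k^{1+\alpha}.
\end{equation}
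We also set
\[
T_k:=\sum_{j=0}^{k-1}(j+1)^{1+a}d(y_j)^M,\qquad
K:=\frac1{2\lambda}\left(D^2+(1+2a)\Big(\frac{1+2a}{c}\Big)^{\frac2{M-2}}\right).
\]

\begin{lemma}\label{lem:sum}
For all $x\in Q$ and $k\ge1$,
\begin{equation}\label{eq:sum}
\sigma T_k+\eta_0\Lambda_k\inner{H(x)}{\overline y_k-x}\le Kk.
\end{equation}
\end{lemma}
\begin{proof}
Let $s:=1+2a$. Multiply \eqref{eq:step} at index $j$ by $(j+1)^s$ and add over
$0\le j<k$. The left-hand sides add up to $2\lambda$ times the left-hand side of
\eqref{eq:sum}. Since $(j+1)^s\tau_j^2=j+1$, the fast iterates contribute
\[
\sum_{j<k}(j+1)\big(\norm{x_j-x}^2-\norm{x_{j+1}-x}^2\big)
\le\sum_{j<k}\norm{x_j-x}^2\le kD^2.
\]
Summation by parts and the inequality $(j+1)^s-j^s\le s(j+1)^{s-1}$ bound the contribution
of the slow iterates by
\[
\sum_{j<k}(j+1)^s\Big(\frac{s}{j+1}\,d(p_j)^2-c\,d(p_j)^M\Big).
\]
For $A>0$ and $t\ge0$ we have $At^2-ct^M\le A(A/c)^{2/(M-2)}$, since the left-hand side is
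positive only if $t^{M-2}<A/c$. Hence the $j$th term is at most
\[
s(s/c)^{\frac2{M-2}}(j+1)^{2a-\frac2{M-2}}\le s(s/c)^{\frac2{M-2}}.
\]
Adding the two contributions proves \eqref{eq:sum}.
\end{proof}

\begin{proposition}[\bf Optimality]\label{pro:opt}
For all $k\ge1$,
\[
-B_H\,d(\overline y_k)\le\Gap(\overline y_k,H,Q)\le\frac{2K}{\eta_0}\,k^{-(1+a-b)}.
\]
\end{proposition}
\begin{proof}
The lower estimate is part of \eqref{eq:basic}. For the upper one, drop $\sigma T_k\ge0$
from \eqref{eq:sum}, use \eqref{eq:Lam} and take the supremum over $x\in Q$.
\end{proof}

In the next proof, a term linear in $d$ is absorbed by $\sigma d^M$, as in
\cite[Remark 3.2]{DMSS} and \cite[Section 1.3]{BCCH}.

\begin{proposition}[\bf Feasibility]\label{pro:feas}
For all $k\ge1$,
\[
d(\overline y_k)\le K_1k^{-\frac b{M-1}},\qquad
K_1:=\max\left\{\Big(\frac{2^{M+1}K}{\sigma}\Big)^{\frac1M},
\Big(\frac{2^{M+1}\eta_0B_H}{\sigma}\Big)^{\frac1{M-1}}\right\}.
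\]
\end{proposition}
\begin{proof}
Write $\overline d=d(\overline y_k)$. Convexity of $d$, the bound $\alpha\ge(1+a)/M$ and
H\"older's inequality give
\[
\Lambda_k\overline d
\le k^{\alpha-\frac{1+a}M}\sum_{j<k}(j+1)^{\frac{1+a}M}d(y_j)
\le k^{\alpha-\frac{1+a}M}\,k^{1-\frac1M}\,T_k^{1/M}.
\]
By \eqref{eq:Lam}, this implies $T_k\ge2^{-M}k^{2+a}\,\overline d^{\,M}$. On the other hand,
\eqref{eq:sum} with $x=P_Q(\overline y_k)$ gives
$\sigma T_k\le Kk+\eta_0B_Hk^{1+\alpha}\overline d$. Therefore
\[
2^{-M}\sigma\,\overline d^{\,M}\le Kk^{-(1+a)}+\eta_0B_Hk^{-b}\,\overline d.
\]
One of the two terms on the right is at least half of the left-hand side. So either
$\overline d\le K_1k^{-(1+a)/M}$ or $\overline d\le K_1k^{-b/(M-1)}$. As
$b/(M-1)\le(1+a)/M$, the claim holds in both cases.
\end{proof}

\subsection{Iteration-complexity with the optimal parameters}

The exponents in Propositions \ref{pro:opt} and \ref{pro:feas} are balanced by
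\begin{equation}\label{eq:ab}
a=\min\Big\{M-1,\frac1{M-2}\Big\},\qquad b=\frac{(1+a)(M-1)}M.
\end{equation}
This choice is admissible, because $a\le M-1$ implies $a\le b$. Since $(M-1)(M-2)\le1$
exactly when $M\le M_*$, it gives
\begin{equation}\label{eq:balance}
1+a-b=\frac b{M-1}=\frac{1+a}M=\kappa<\frac1{M-2}.
\end{equation}

To obtain the best feasibility rates as well, we correct the mean once, at termination,
by $2k$ plain EG steps. Starting from $v_0:=\overline y_k$, let
\begin{equation}\label{eq:corr}
v_j'=P_X\big(v_j-\lambda F(v_j)\big),\quad
v_{j+1}=P_X\big(v_j-\lambda F(v_j')\big),\qquad
\widehat y_k:=\frac1k\sum_{j=k}^{2k-1}v_j'.
\end{equation}
In total, $\widehat y_k$ costs $6k$ values of $F$, $2k$ values of $H$ and $8k$ projections
onto $X$. The distance recursion in the next proof is standard for EG under growth
conditions; see, e.g., \cite{CLH}.

\begin{lemma}\label{lem:corr}
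Let $R:=\big(c(M-2)/2\big)^{-1/(M-2)}$. For all $k\ge1$,
\[
\norm{\widehat y_k-\overline y_k}\le4d(\overline y_k),\qquad
d(\widehat y_k)\le3Rk^{-\frac1{M-2}},\qquad
\Gap(\widehat y_k,F,X)\le\frac{2DR}\lambda k^{-\frac{M-1}{M-2}}.
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:eg} and monotonicity of $F$ give, for all $x\in X$,
\begin{equation}\label{eq:plain}
\norm{v_{j+1}-x}^2\le\norm{v_j-x}^2-\tfrac34\norm{v_j-v_j'}^2
-2\lambda\inner{F(x)}{v_j'-x}.
\end{equation}
For $x\in Q$ the inner product is nonnegative. Hence $\norm{v_j-x}$ is nonincreasing and
$\norm{v_j-v_j'}\le2\norm{v_j-x}$. It follows that
\[
\norm{\widehat y_k-x}\le3\norm{v_k-x}\le3\norm{\overline y_k-x}\qquad(x\in Q).
\]
Taking $x=P_Q(\overline y_k)$ proves the first claim. Taking $x=P_Q(v_k)$ shows that
$d(\widehat y_k)\le3d(v_k)$; the monotonicity of $\norm{v_j-x}$ for this $x$ also gives
$\norm{v_k-v_{2k}}\le2d(v_k)$.

Next, \eqref{eq:plain} with $x=P_Q(v_j)$, together with \eqref{eq:ws} and \eqref{eq:c},
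yields
\[
d(v_{j+1})^2\le d(v_j)^2\big(1-c\,d(v_j)^{M-2}\big).
\]
If $d(v_k)>0$, raise this to the power $-(M-2)/2$ and apply Bernoulli's inequality. We
get $d(v_{j+1})^{2-M}\ge d(v_j)^{2-M}+c(M-2)/2$ for $j<k$. Thus in all cases
$d(v_k)\le Rk^{-1/(M-2)}$, which proves the second claim.

Finally, adding \eqref{eq:plain} over $k\le j<2k$ gives, for all $x\in X$,
\[
2\lambda k\inner{F(x)}{\widehat y_k-x}\le\norm{v_k-x}^2-\norm{v_{2k}-x}^2
\le2D\norm{v_k-v_{2k}}\le4D\,d(v_k).
\]
The third claim follows.
\end{proof}

\begin{theorem}[\bf Optimality and Feasibility]\label{the:main}
Let Assumptions \ref{ass:prob} and \ref{ass:par} hold with $(a,b)$ as in \eqref{eq:ab}.
Let $\kappa$ and $\widehat y_k$ be given by \eqref{eq:kappa} and \eqref{eq:corr}. Then, for
all $k\ge1$:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\displaystyle-3B_HR\,k^{-\frac1{M-2}}\le\Gap(\widehat y_k,H,Q)
\le\Big(\frac{2K}{\eta_0}+4B_HK_1\Big)k^{-\kappa}$.
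\item $\displaystyle0\le\Gap(\widehat y_k,F,X)\le\frac{2DR}\lambda\,k^{-\frac{M-1}{M-2}}$.
\item $\displaystyle\dist(\widehat y_k,Q)\le3R\,k^{-\frac1{M-2}}$.
\end{enumerate}
In particular, $|\Gap(\widehat y_k,H,Q)|=O(k^{-\kappa})$. The uncorrected mean also
satisfies $|\Gap(\overline y_k,H,Q)|+\dist(\overline y_k,Q)=O(k^{-\kappa})$.
\end{theorem}
\begin{proof}
The statement about $\overline y_k$ follows from Propositions \ref{pro:opt} and
\ref{pro:feas} and \eqref{eq:balance}. Items (b) and (c) follow from Lemma \ref{lem:corr}
and $\widehat y_k\in X$. By \eqref{eq:basic} and Lemma \ref{lem:corr},
\[
-B_H\,d(\widehat y_k)\le\Gap(\widehat y_k,H,Q)
\le\Gap(\overline y_k,H,Q)+4B_H\,d(\overline y_k).
\]
Inserting (c) and the two propositions gives (a).
\end{proof}

\begin{remark}
The regularization exponent $b_0\in(0,1)$ in \cite[Theorem 3.8]{ACF} gives the exponents
$1-b_0$ and $b_0/M$ for the upper and lower estimates of the optimality gap. Take $a$ as in
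\eqref{eq:ab} and $b=\min\{a+b_0,(1+a)(M-1)/M\}$. Propositions \ref{pro:opt} and
\ref{pro:feas} then give the exponents $\max\{1-b_0,\kappa\}$ and
$\min\{(a+b_0)/(M-1),\kappa\}>b_0/M$. So this pair of estimates is improved for every
$b_0$. Moreover, the feasibility gap in Theorem \ref{the:main}(b) is $o(1/k)$, a rate that
\eqref{eq:old} never provides.
\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

Fix $M\ge1$ and positive numbers $\sigma,L_F,L_H,D,B$. Let $\mathcal P$ be the class of
problems \eqref{eq:prob}, in all dimensions, that satisfy
Assumption \ref{ass:prob}(a)--(b), condition \eqref{eq:ws} and $B_H\le B$, with $F$ and $H$
monotone and Lipschitz (with the same constants) on the whole space.

A \emph{$k$-call method} knows $X$ and these constants. It obtains $(F(z),H(z))$ at $k$
adaptively chosen points $z\in\R^n$ and returns a point $y\in X$. It may use randomness and
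unlimited computation; in particular, projections onto $X$ are free. Our goal is to show
that no such method beats Theorem \ref{the:main}. Symbols introduced in this section are
independent of those in Sections \ref{sec:alg} and \ref{sec:upper}.

\subsection{A family of hard problems}

We hide a path $\theta$ in a tree, together with a bit $\iota$. The bit decides whether
$Q$ contains a certain raised vertex of $X$, and it can only be read after half of the path
has been found, one level per call.

Bidiagonal chains are a classical tool for lower bounds \cite{Nes,OX}. Hiding a chain from
randomized methods by gates that vanish near zero goes back to \cite{WS,CDHS}. Versions for
monotone operators appear in \cite{NDDG,Del}, and \cite{Del} uses a radial projection
before the gates, as we do. The additional task here is to keep the operator monotone while
its solution set is exactly a prescribed, weakly sharp face of a known polytope.

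Let $k\ge1$ and $r,\omega,\delta\in(0,1/2]$. Put
\begin{gather*}
m=2k,\qquad\rho=\frac r{\sqrt m},\qquad\mu=\frac1{4m},\qquad
g=\frac{\omega}{\delta k\sqrt m},\qquad h=gk\rho=\frac{\omega r}{\delta m},\\
\zeta=\frac{\mu\rho^2}8,\qquad\xi=\frac{\zeta}{8(m+1)},\qquad
\beta=\frac\rho4\exp(-1/\xi),\qquad N=\big\lceil2(k+1)(1+\beta^{-2})\big\rceil.
\end{gather*}
For $1\le i\le m+1$, let $\gamma_i=(m+1-i)/m$ and
$\omega_i=(\omega/\sqrt m)\min\{1,2\gamma_i\}$. Then $\omega_{m+1}=0$ and
\begin{equation}\label{eq:taper}
\omega_i-\omega_{i+1}=g\delta\,\mathbf 1_{i>k}\qquad(1\le i\le m).
\end{equation}

\medskip\noindent{\bf The feasible set.}
A \emph{node of level $i$}, $1\le i\le m$, is a word of length $i$ over $\{1,\dots,N\}$.
Nodes of level $m$ are \emph{leaves}, and $\theta|i$ is the prefix of length $i$ of a leaf
$\theta$. Points have the form $z=(u,w,s,t)$, where $u$ and $w$ are indexed by the nodes,
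$s$ is indexed by the leaves, and $t\in\R$. With $e_\nu$ denoting coordinate vectors, let
$u^\theta=\rho\sum_{i=1}^me_{\theta|i}$, $w^\theta=\sum_{i=1}^m\omega_ie_{\theta|i}$ and
\[
X=\conv\{u^\theta\mid\theta\text{ a leaf}\}\times
\conv\{(w^\theta,0,0),\ (w^\theta,\delta e_\theta,\delta)\mid\theta\text{ a leaf}\}.
\]
As $r^2+\omega^2+2\delta^2\le1$, the set $X$ lies in the unit ball.

\medskip\noindent{\bf The operators.}
Fix a leaf $\theta$ and $\iota\in\{0,1\}$. Abbreviate $u_i=u_{\theta|i}$ and
$w_i=w_{\theta|i}$, with $w_{m+1}=0$. We define the following objects; unlisted entries are
zero, and positions with index $m+1$ are omitted.
\begin{itemize}
\item The vector $f$ has entry $-\rho$ at $u_1$ and at $w_1$, and entry $h$ at $t$.
\item The diagonal map $\Delta$ multiplies \emph{every} $u$-coordinate of level $i$ by
$\gamma_i-\mu$, and annihilates $w$, $s$ and $t$.
\item For $1\le i\le m$, the vector $A_iz$ has entries
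\[
w_{i+1}-w_i\ \text{ at }u_i,\qquad u_i\ \text{ at }w_i,\qquad
-u_i\ \text{ at }w_{i+1},\qquad-\gamma_{i+1}u_i\ \text{ at }u_{i+1},
\]
and $P_i$ is the projection onto the coordinates $u_i,w_i,w_{i+1}$.
\item The vector $A_{m+1}z$ has entry $\iota gs_\theta$ at each $u_i$ with $i>k$, and entry
$-\iota g\sum_{i>k}u_i$ at $s_\theta$. The map $P_{m+1}$ is the projection onto
$u_{k+1},\dots,u_m,s_\theta$.
\end{itemize}
Let $\Pi z=z/\max\{1,\norm z\}$, and define
\[
\chi(\varrho)=\min\big\{1,\max\{0,1+\xi\ln(4\varrho/\rho)\}\big\},\qquad
\psi(z)=\min\{1,2\norm{u-u^\theta}/\rho\},
\]
with $\chi(0)=0$. The gate $\chi$ vanishes on $[0,\beta]$ and equals $1$ on
$[\rho/4,\infty)$. Finally, set
\begin{equation}\label{eq:Phi}
\Phi_{\theta,\iota}(z)=f+\Delta z+\sum_{i=1}^{m+1}\chi(\norm{P_i\Pi z})A_iz
+\zeta\Big(z-\big(1-\psi(z)^2\big)\Pi z\Big).
\end{equation}
The last term compensates for the small loss of monotonicity caused by the gates. This is
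verified in Appendix \ref{app:mono}, which proves the next result.

\begin{proposition}\label{pro:mono}
If $\iota\omega\le\delta k$, then $\Phi_{\theta,\iota}$ is monotone and $7$-Lipschitz on the
whole space.
\end{proposition}

We now compute the operator at a point $x=(u^\theta,w,s,t)\in X$. There $\Pi x=x$,
$\psi(x)=0$ and all gates equal $1$. Hence $\Phi_{\theta,\iota}(x)$ has entries
$-\mu\rho-\ell_i(x)$ at $u_i$, $-\iota h$ at $s_\theta$ and $h$ at $t$, and all its other
entries vanish. Here
\[
\ell_i(x):=w_i-w_{i+1}-\iota gs_\theta\mathbf 1_{i>k}.
\]
The linear function $\ell_i$ is nonnegative on $X$, as can be checked at the vertices of
the second factor. If the vertex belongs to the leaf $\theta$, use \eqref{eq:taper} and
$s_\theta\le\delta$. If it belongs to another leaf, then $s_\theta=0$, and $(w_i)$ is an
initial segment of $(\omega_i)$ followed by zeros.

Let $S:=\{x\in X\mid u=u^\theta,\ t=\iota s_\theta\}$. For $x\in S$ and
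$y=(u,w,s,t)\in X$ we obtain
\begin{equation}\label{eq:pair}
\inner{\Phi_{\theta,\iota}(x)}{y-x}
=\sum_{i=1}^m\big(\mu\rho+\ell_i(x)\big)(\rho-u_i)+h(t-\iota s_\theta).
\end{equation}
Every term on the right is nonnegative, since $u_i\le\rho$ and $0\le s_\theta\le t$ on $X$.

\begin{lemma}\label{lem:sharp}
Let $M>2$ and $\sigma_0>0$. Suppose that
\begin{equation}\label{eq:cond}
\iota\omega\le\delta k,\qquad\sigma_02^Mr^{M-2}\le\mu,\qquad
\sigma_0(2\delta)^M\le\omega r/m.
\end{equation}
Then $S$ is the solution set of $\mathrm{VIP}(\Phi_{\theta,\iota},X)$, and it is
$\sigma_0$-weakly sharp of order $M$. The maximum of $t$ over $S$ is $\iota\delta$.
\end{lemma}
\begin{proof}
We claim that every $y=(u,w,s,t)\in X$ satisfies
\begin{equation}\label{eq:vertex}
\sigma_0\dist(y,S)^M\le\mu\rho\sum_{i=1}^m(\rho-u_i)+h(t-\iota s_\theta).
\end{equation}
The left-hand side is convex and the right-hand side is affine, so we may assume that $y$
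is a vertex. Let $d_1=\norm{u-u^\theta}\le\sqrt2r$. At a vertex,
$d_1^2=2\rho\sum_i(\rho-u_i)$. Thus, by \eqref{eq:cond},
\[
\sigma_0(\sqrt2d_1)^M\le2\sigma_0(2r)^{M-2}d_1^2\le\tfrac\mu2d_1^2
=\mu\rho\sum_i(\rho-u_i).
\]
The number $t-\iota s_\theta$ is $0$ or $\delta$. Put $d_2=0$ in the first case and
$d_2=\sqrt2\delta$ in the second. Since $h\delta=\omega r/m$, \eqref{eq:cond} gives
$\sigma_0(\sqrt2d_2)^M\le h(t-\iota s_\theta)$. We reach $S$ from $y$ by replacing $u$ with
$u^\theta$ and, in the second case, $(s,t)$ with $(0,0)$. Hence
$\dist(y,S)\le\sqrt2\max\{d_1,d_2\}$, and \eqref{eq:vertex} follows.

By \eqref{eq:pair} and \eqref{eq:vertex},
$\inner{\Phi_{\theta,\iota}(x)}{y-x}\ge\sigma_0\dist(y,S)^M$ for all $x\in S$ and $y\in X$.
So every point of $S$ is a solution. Conversely, if $y$ is a solution and $x\in S$, then
monotonicity gives
$0\ge\inner{\Phi_{\theta,\iota}(y)}{y-x}\ge\sigma_0\dist(y,S)^M$, so $y\in S$.

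For $\iota=0$ we have $t=0$ on $S$. For $\iota=1$ the set $S$ contains
$(u^\theta,w^\theta,\delta e_\theta,\delta)$, and $t\le\delta$ on $X$.
\end{proof}

\subsection{Lower bounds for optimality and feasibility}

\begin{lemma}\label{lem:hide}
Consider a deterministic method that does not know $(\theta,\iota)$, evaluates
$\Phi_{\theta,\iota}$ at $k$ points and returns $y\in X$. For at least half of the leaves
$\theta$, the output is the same for $\iota=0$ and $\iota=1$, and
\begin{equation}\label{eq:far}
\dist(y,S)\ge\frac r3,\qquad\Gap(y,\Phi_{\theta,\iota},X)\ge\frac{\omega r}{4k}.
\end{equation}
\end{lemma}
\begin{proof}
Draw $\theta$ uniformly. We may assume that the method is defined for every sequence of
answers. Consider a fictitious run in which the $j$th query $z^j$ is answered with the
value of
\[
\Phi^{[j]}(z):=f+\Delta z+\sum_{i<j}\chi(\norm{P_i\Pi z})A_iz+\zeta z,
\]
and call its output $z^{k+1}$. The map $\Phi^{[j]}$ depends only on $\theta|j$. Hence $z^j$
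depends only on $\theta|(j-1)$, and not on $\iota$.

Let $R_j$ be the projection onto $s_\theta$ and the coordinates $u_i,w_i$ with $i\ge j$. Let
$\mathcal E$ be the event that
\[
\norm{R_j\Pi z^j}\le\beta\quad\text{and}\quad\psi(z^j)=1\qquad\text{for }j=1,\dots,k+1.
\]
Fix $j\le k+1\le m$ and condition on $\theta|(j-1)$. Any given coordinate is selected by
$R_j$ with probability at most $1/N$. As $\norm{\Pi z^j}\le1$, the conditional expectation
of $\norm{R_j\Pi z^j}^2$ is at most $1/N$. By Markov's inequality, the first condition
fails with probability at most $1/(N\beta^2)$. The points $u^\theta$ are at least
$\sqrt2\rho$ apart, so the second condition fails for at most one leaf, and hence with
probability at most $1/N$. By the choice of $N$, the event $\mathcal E$ has probability at
least $1/2$.

On $\mathcal E$ and for $j\le k$, the gates with indices $j,\dots,m+1$ vanish at $z^j$, and
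$\psi(z^j)=1$. Thus $\Phi_{\theta,\iota}(z^j)=\Phi^{[j]}(z^j)$ for both values of $\iota$.
By induction on $j$, both true runs coincide with the fictitious one.

Their output $y=z^{k+1}$ satisfies $\Pi y=y$, so $u_i\le\beta\le\rho/2$ for all $i>k$. This
gives $\dist(y,S)\ge\sqrt k\rho/2\ge r/3$. Now take $x=(u^\theta,w^\theta,0,0)\in S$ in
\eqref{eq:pair}. By \eqref{eq:taper}, $\ell_i(x)=g\delta$ for $i>k$. Hence the gap is at
least $kg\delta\rho/2=\omega r/(4k)$.
\end{proof}

\begin{theorem}[\bf Optimality and Feasibility; lower bounds]\label{the:lower}
There is $c_0>0$, depending only on $M,\sigma,L_F,L_H,D,B$, such that for every $k\ge1$ the
output $y$ of every $k$-call method satisfies:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\sup_{\mathcal P}\E\,|\Gap(y,H,Q)|\ge c_0\,k^{-\kappa}$.
\item If $M>2$, then $\sup_{\mathcal P}\E\Gap(y,F,X)\ge c_0\,k^{-\frac{M-1}{M-2}}$.
\item If $M>2$, then $\sup_{\mathcal P}\E\dist(y,Q)\ge c_0\,k^{-\frac1{M-2}}$.
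\end{enumerate}
\end{theorem}
\begin{proof}
All three errors are nonnegative. In each case we bound the average error over a finite
family of problems with a common set $X$. By conditioning on the random seed, it suffices
to treat deterministic methods.

We may also normalize the constants. Replace $X$ with $(D/2)X$ and $F$ with
$(L_FD/14)F(2\,\cdot/D)$. This turns a $7$-Lipschitz operator into an $L_F$-Lipschitz one,
and a sharpness constant $\sigma_0$ into $(L_FD^2/28)(2/D)^M\sigma_0$. Choose $\sigma_0$ so
that the latter equals $\sigma$. Every $H$ below is $7$-Lipschitz and bounded by $8$ on $X$,
so a fixed positive multiple of $H(2\,\cdot/D)$ meets the bounds $L_H$ and $B$. These changes
multiply the errors by factors independent of $k$.

Let $M>2$. Choose $c_1,\omega\in(0,1/2]$, independent of $k$, with
$\sigma_02^Mc_1^{M-2}\le1/8$ and $\sigma_02^M\omega^{M-1}\le c_1/2$. Set
\[
r=c_1k^{-\frac1{M-2}},\qquad\delta=\omega\,k^{-\frac{M-1}{M(M-2)}}.
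\]
The last two conditions in \eqref{eq:cond} then hold. The first holds for $\iota=0$, and it
holds for $\iota=1$ when $M\ge M_*$. Let $F=\Phi_{\theta,\iota}$, and let $H$ be the constant
vector whose only nonzero entry is $-1$ at $t$. For these values of $\iota$,
Proposition \ref{pro:mono} and Lemma \ref{lem:sharp} show that the problem is admissible and
that $Q=S$.

(b) and (c). Take $\iota=0$ and average over $\theta$. By Lemma \ref{lem:hide}, the average
feasibility gap is at least $\omega r/(8k)$, and the average distance is at least $r/6$.

(a) Suppose first that $M\ge M_*$. By Lemma \ref{lem:sharp}, an output $y=(u,w,s,t)$ has
$\Gap(y,H,Q)=\iota\delta-t$. For at least half of the leaves, $t$ does not depend on
$\iota$. Since $|t|+|\delta-t|\ge\delta$, the average absolute gap over $(\theta,\iota)$ is
at least $\delta/4=\omega k^{-\kappa}/4$.

Now let $1\le M<M_*$. Take $r=\omega=\delta=1/2$, $F=0$ and $H=\Phi_{\theta,0}$. Then $Q=X$,
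and \eqref{eq:ws} holds trivially. Also $\norm{H(0)}=\norm f\le1$, so $\norm H\le8$ on $X$.
By \eqref{eq:far}, the average of $|\Gap(y,H,Q)|$ is at least $1/(32k)$.
\end{proof}

\begin{remark}
The constants in Theorem \ref{the:main} are bounded uniformly over $\mathcal P$. With
Remark \ref{rem:order}, the two theorems therefore show that
$\Theta(\varepsilon^{-1/\kappa})$ calls are necessary and sufficient to bring the expected
absolute values of both gaps below $\varepsilon$. In particular, no choice of inertia can
improve this order. For $M\ge M_*$, the lower bound already holds for minimizing a known
linear function over $Q$. The dimension of the hard problems grows very quickly with $k$, so
faster rates in a fixed dimension are not excluded.
\end{remark}

\section{Conclusions}\label{sec:conc}

Under the weak sharpness hypothesis of \cite[Theorem 3.8(c)]{ACF}, we determined the optimal
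dimension-free rate for the absolute optimality gap at every order $M\ge1$. For $M>2$ we did
the same for the feasibility gap and the distance to $Q$, and one output attains all three
rates without logarithmic losses. The bilevel problem keeps the $O(1/\varepsilon)$
complexity of a single monotone variational inequality exactly when $M\le(3+\sqrt5)/2$. Our
parameters depend on $M$; we have not addressed whether the same rates can be reached without
knowing it.

\appendix
\section{Proof of Lemma \ref{lem:eg}}\label{app:eg}

The optimality conditions of the two projections, tested at $x$ and at $v^+$, read
\begin{align*}
\norm{v^+-x}^2&\le\norm{v-x}^2-\norm{v-v^+}^2-2\lambda\inner{G(v')}{v^+-x},\\
\norm{v'-v^+}^2&\le\norm{v-v^+}^2-\norm{v-v'}^2-2\lambda\inner{G(v)}{v'-v^+}.
\end{align*}
Add them and use
$2\lambda\inner{G(v')-G(v)}{v'-v^+}\le\frac14\norm{v-v'}^2+\norm{v'-v^+}^2$. \qed

\section{Proof of Proposition \ref{pro:mono}}\label{app:mono}

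Write $\Phi=\Phi_{\theta,\iota}$, $\varrho_i=\norm{P_i\Pi z}$, $\chi_i=\chi(\varrho_i)$ and
$n_z=\max\{1,\norm z\}$. The map $\Phi$ is locally Lipschitz. It is smooth outside the null
set where $\norm z=1$, or $\norm{u-u^\theta}\in\{0,\rho/2\}$, or some
$\varrho_i\in\{\beta,\rho/4\}$. By mollification, it suffices to show that outside this set
the Jacobian $J$ satisfies $\inner v{Jv}\ge0$ for all $v$, and $\norm J\le7$.

Differentiating \eqref{eq:Phi} gives $J=J_1+J_2+\zeta J_3$, where
\[
J_1=\Delta+\sum_i\chi_iA_i,\qquad J_2=\sum_i(A_iz)(\nabla\chi_i)^\top,\qquad
J_3=T+2\psi\,(\Pi z)(\nabla\psi)^\top
\]
and $T=I-(1-\psi^2)\Pi'(z)$. The Jacobian $\Pi'(z)$ is symmetric, with
$0\preceq\Pi'(z)\preceq I/n_z$. In particular, $\psi^2I\preceq T\preceq I$. Fix a vector $v$.
Let $v_u$ be its $u$-block, and let $v_i$ be the entry of $v_u$ at $\theta|i$.

\medskip\noindent\emph{The term $J_1$.}
We have $\inner v{A_iv}=-\gamma_{i+1}v_iv_{i+1}$ for $i<m$, while $A_m$ and $A_{m+1}$ are
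skew-symmetric. Use $0\le\chi_i\le1$ and $2|v_iv_{i+1}|\le v_i^2+v_{i+1}^2$. The remaining
coefficient of $v_i^2$ is at least $\gamma_i-\mu-(\gamma_i+\gamma_{i+1})/2=\mu$. Every other
$u$-coordinate of level $i$ has coefficient $\gamma_i-\mu\ge\mu$. Thus
\begin{equation}\label{eq:J1}
\inner v{J_1v}\ge\mu\norm{v_u}^2.
\end{equation}
Next, $\norm{A_{m+1}}=\iota g\sqrt k=\iota\omega/(\sqrt2\delta k)\le1$, and
$\norm{A_iz}\le2\norm{P_iz}$ for all $i$ and $z$. The maps $A_i$ with odd $i\le m$ act on
disjoint sets of coordinates, and so do those with even $i\le m$. Since $\norm\Delta\le1$, we
get $\norm{J_1}\le1+2+2+1=6$.

\medskip\noindent\emph{The term $J_2$.}
We have $\norm{A_iz}\le2\varrho_in_z$, $\norm{\nabla\chi_i}\le\chi'(\varrho_i)/n_z$ and
$\varrho_i\chi'(\varrho_i)\le\xi$. Hence $\norm{J_2}\le2(m+1)\xi=\zeta/4$.

Suppose that $J_2\ne0$, so that $\varrho_i\le\rho/4$ for some $i$. We claim that
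$T\succeq I/2$. If $\norm z\ge2$, this follows from $\Pi'(z)\preceq I/2$. Otherwise
$\norm{P_iz}\le\rho/2$, so $|u_j|\le\rho/2$ for some path coordinate $u_j$. Then
$\norm{u-u^\theta}\ge\rho/2$, which gives $\psi=1$ and $T=I$. Therefore, whether or not $J_2$
vanishes,
\begin{equation}\label{eq:J2}
\inner v{J_2v}\ge-\tfrac\zeta2\inner v{Tv}.
\end{equation}

\medskip\noindent\emph{The term $J_3$.}
The gradient $\nabla\psi$ is supported on the $u$-block and has norm at most $2/\rho$. Since
$\norm{\Pi z}\le1$, Young's inequality and $T\succeq\psi^2I$ give
\begin{equation}\label{eq:J3}
\inner v{J_3v}\ge\inner v{Tv}-\frac{4\psi}\rho\norm v\norm{v_u}
\ge\frac12\inner v{Tv}-\frac8{\rho^2}\norm{v_u}^2.
\end{equation}
Moreover, $\norm{J_3}\le1+4/\rho$.

\medskip
As $8\zeta/\rho^2=\mu$, inequalities \eqref{eq:J1}--\eqref{eq:J3} yield
$\inner v{Jv}\ge0$. Finally, $\norm J\le6+\zeta/4+\zeta(1+4/\rho)\le7$. \qed

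\begin{thebibliography}{99}

\bibitem{BCCH} R.~I. Bo\c t, E.~Chenchene, E.~R. Csetnek and D.~A. Hulett.
Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford.
Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CLH} Z.~Chu, H.~Liu and Y.~Huang.
Parameter-free adaptive extragradient methods for generalized-smooth variational
inequalities. arXiv:2610.14839, 2026.

\bibitem{CMS} D.~Cortild, M.~Marschner and M.~Staudigl.
Regularization methods for solving hierarchical variational inequalities with complexity
guarantees. arXiv:2512.20772, 2025.

\bibitem{DMSS} P.~Dvurechensky, M.~Marschner, S.~Shtern and M.~Staudigl.
Extragradient methods with complexity guarantees for hierarchical variational inequalities.
arXiv:2512.20791, 2025.

\bibitem{Kor} G.~M. Korpelevich.
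The extragradient method for finding saddle points and other problems.
\emph{Ekonom. i Mat. Metody}, 12:747--756, 1976.

\bibitem{ACF} M.~Marques Alves, K.~Chen and E.~H. Fukuda.
An inertial iteratively regularized extragradient method for bilevel variational inequality
problems. arXiv:2507.16640, 2025.

\bibitem{Del} \emph{Minimax round complexity of delayed first-order methods for monotone
variational inequalities.} arXiv:2612.09460, 2026.

\bibitem{Nes} Y.~Nesterov. \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.

\bibitem{NDDG} K.~Novoselov, Y.~Dorn, D.~Dvinskikh and A.~Gasnikov.
Optimal rates for federated variational inequalities under different relaxations of bounded
variance assumption. arXiv:2610.12641, 2026.

\bibitem{OX} Y.~Ouyang and Y.~Xu.
Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point
problems. \emph{Math. Program.}, 185:1--35, 2021.

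\bibitem{SY} S.~Samadi and F.~Yousefian.
Improved guarantees for optimal Nash equilibrium seeking and bilevel variational
inequalities. \emph{SIAM J. Optim.}, 35, 2025. arXiv:2307.12511.

\bibitem{WS} B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{ZCXZ} H.~Zhang, L.~Chen, J.~Xu and J.~Zhang.
Functionally constrained algorithm solves convex simple bilevel problems.
arXiv:2409.06530, 2024.

\end{thebibliography}
\end{document}
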